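# The Per-Step Price of Exactness in Word-Block Distributed Latent Dirichlet Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Collapsed Gibbs sampling for latent Dirichlet allocation (LDA) is often parallelized by giving $P$ processors disjoint blocks of documents and words. Ihler and Newman bounded the resulting error in each sampling step, and estimated that it scales as $\sqrt{T/(NP)}$ for $T$ topics and $N$ tokens. We ask what any sampler using their schedule can achieve. We first give a sampler that leaves the posterior exactly invariant on every corpus. If each vocabulary block has prior weight at least one, its root-mean-square step error in equilibrium is at most $\frac12\sqrt{PT/N}$. We then show that this bound, including its constant, is optimal in the worst case among exact samplers. On an explicit corpus, the best step error in a round started from the posterior has order $\sqrt{T/(NP)}$, and exactness costs a further factor of order $P$. On that corpus, with $1\ll P^2\ll T$, a small step error *forces* a large error in the joint distribution. The lower bounds measure step error through relative entropy, and so also apply to the projective metric. They hold as $N\to\infty$, for corpora in which no block repeats a document or word; the rates quoted assume a topic prior $\beta=O(1/T)$.

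**Index Terms**—topic model, parallel processing, Gibbs sampling, lower bounds, common information

## 1 Introduction

Topic models such as latent Dirichlet allocation (LDA) [1] are routinely fit to collections too large for one processor. The standard inference method, collapsed Gibbs sampling [2], is awkward to distribute, because each update changes counts that every later update reads.

Newman et al. [3] proposed AD-LDA, in which processors work from outdated copies of these counts. Yan et al. [4] and Ihler and Newman [5] refined it by partitioning the vocabulary as well as the documents, so that only the $T$ topic totals are ever outdated. Ihler and Newman used this structure to compute, during execution, a bound on the distance between each sampling distribution and its sequential counterpart. A heuristic calculation, supported by experiments, put this *step error* at order $\sqrt{T/(NP)}$. They offered it as a measure of quality, while noting that its relation to the error in the *joint* distribution was unresolved.

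Later work has either avoided the approximation or analyzed it in other models. Magnusson et al. [6] obtain an exact parallel sampler by instantiating all topic-word probabilities, and Williamson et al. [7] parallelize Dirichlet process models exactly using auxiliary weights. Approximate Gibbs samplers have been analyzed for Gaussians [8], under Dobrushin-type conditions [9], [10], and under spatial mixing [11]. We know of no lower bound on the step error that applies to every sampler with a given schedule. It is therefore natural to hope that some correction to AD-LDA keeps its small step error and also removes its bias.

We show that in general no such correction exists. Our lower bounds allow arbitrary computation and shared randomness at each synchronization. With $\epsilon$ the root-mean-square step error defined in Section 3, the results are as follows.

- Sampling $PT$ auxiliary variables per round makes the word-block algorithm exact. Under a mild condition on the prior, $\epsilon\le\frac12\sqrt{PT/N}$ in equilibrium (Theorem 1).
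- For large $P$, exact samplers need $\epsilon=\Omega(\sqrt{P/N})$ on all sufficiently large corpora with bounded document lengths and word frequencies, provided the blocks are balanced and repeat no document or word (Theorem 7).
- On an explicit corpus there is a complete trade-off. Let $\delta_0,\delta_1$ be the total variation distances from the posterior before and after a round. Then
$$\delta_0+\delta_1+\frac{4N\epsilon^2}{PT}\ \ge\ 1-o(1), \tag{1}$$
where first $N\to\infty$, and then $P\to\infty$, $T/P^2\to\infty$ and $T\beta\to0$. The inequality is tight (Theorem 8).
- If the joint error is ignored, the optimal step error on that corpus, in a round started from the posterior with $T\beta=O(1)$, has the order $\sqrt{T/(NP)}$ predicted in [5] (Theorem 9).

The obstruction is that the posterior makes the topic counts of different blocks negatively correlated. Processors that do not communicate can reproduce this only by responding to shared randomness, and that response is itself a step error. The minimum amount needed is an instance of Wyner's common information [12]. Its Gaussian value [13], its strong converse [14], and the use of Brascamp–Lieb inequalities to prove strong converses [15] are known, and we draw on these ideas.

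## 2 Latent Dirichlet Allocation

The corpus has $N$ tokens, each belonging to a document $d\in D$ and carrying a word $w\in W$. Token $i$ has a topic $z_i\in\{1,\dots,T\}$, with $T\ge2$. For symmetric priors $\alpha,\beta>0$, define the smoothed counts
$$a_{dt}=N_{dt}+\alpha,\qquad b_{wt}=N_{wt}+\beta,\qquad c_t=\sum_w b_{wt},$$
where $N_{dt}$ and $N_{wt}$ count the tokens of document $d$ and of word $w$ assigned to $t$. The collapsed posterior is
$$\pi(z)\propto\frac{\prod_{d,t}\Gamma(a_{dt})\prod_{w,t}\Gamma(b_{wt})}{\prod_t\Gamma(c_t)}. \tag{2}$$
The Gibbs sampler redraws $z_i$ from $p_i\propto a_d^{\neg i}b_w^{\neg i}/c^{\neg i}$. Here $\neg i$ removes token $i$ from the counts, and operations on vectors are elementwise.

## 3 Parallel Gibbs Sampling with Word Blocks

Following [4], [5], partition the documents into $D_1,\dots,D_P$ and the words into $W_1,\dots,W_P$, with $P\ge2$. This divides the tokens into $P^2$ blocks. A *sweep* consists of $P$ *rounds*. In each round the processors receive $P$ blocks, no two of which share a document or word.

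A *block sampler* is any algorithm of the following form. Before a round it performs an arbitrary randomized computation. We write $\mathcal F$ for everything known at that point, including the current state. Each processor then visits its block in a fixed order. It draws token $i$, with fresh randomness, from a distribution $\hat p_i$ determined by $\mathcal F$ and its own earlier draws. The algorithm of [5] is one example.

As in [5], we compare $\hat p_i$ with the Gibbs conditional $p_i$ obtained by executing the processors one after another, given the values actually drawn. For a round or a sweep, define
$$\mathcal E=\sum_i \mathbb E\,\mathrm{KL}(\hat p_i\|p_i),\qquad \epsilon^2=\frac{\mathcal E}{2\cdot\#\text{steps}}.$$
Shared randomness is not averaged out of $\hat p_i$. If it were, one could obtain zero error by running the sequential round during synchronization and dictating the results.

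This measure lies between the two used in [5]. With $d(\hat p,p)=\max_t\log(\hat p_t/p_t)-\min_t\log(\hat p_t/p_t)$ denoting Hilbert's projective metric, the inequalities of Pinsker and Hoeffding give
$$\tfrac12\|\hat p-p\|_1\le\sqrt{\mathrm{KL}(\hat p\|p)/2}\le\tfrac14 d(\hat p,p).$$
Thus the average probability of an incorrect draw is at most $\epsilon$, and any valid bound on the projective error has root mean square at least $4\epsilon$.

Let $\delta_0$ and $\delta_1$ be the total variation distances between $\pi$ and the law of the state before and after a round. A sampler is *exact* if, when started from $\pi$, these vanish in every round.

Algorithm 1 is an exact block sampler. It keeps separate totals $c_{kt}=\sum_{w\in W_k}b_{wt}$ for each vocabulary block, and samples the mass $\psi_{kt}$ that topic $t$ places on $W_k$. Everything else stays collapsed. It relies on the aggregation property of the Dirichlet distribution, which also underlies [7]. Its overhead is $O(PT)$ per round, the same order as the error tracking in [5].

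```
Algorithm 1: Word-block sampling with block masses.

1  initialize z; compute a, b and the block totals c_kt;
2  repeat
3    for r = 1..P in sequence do
4      for each t, draw (ψ_1t,...,ψ_Pt) ~ Dirichlet(c_1t,...,c_Pt);
5      for j = 1..P in parallel, with k = r+j-1 mod P, do
6        forall tokens i with document d in D_j and word w in W_k do
7          t ← z_i;  decrement a_dt, b_wt, c_kt;
8          draw t with probability ∝ a_dt b_wt ψ_kt / c_kt;
9          z_i ← t;  increment a_dt, b_wt, c_kt;
```

**Theorem 1:** On every corpus, Algorithm 1 is exact and converges to $\pi$ from any initial state. If $|W_k|\beta\ge1$ for all $k$, then a sweep started from $\pi$ has
$$\epsilon\le\tfrac12\sqrt{PT/N}.$$

*Proof:* Multiplying (2) by the Dirichlet densities cancels the factors $\Gamma(c_t)$ and gives the joint density
$$\tilde\pi(z,\psi)\propto\prod_{d,t}\Gamma(a_{dt})\prod_{w,t}\Gamma(b_{wt})\prod_{k,t}\frac{\psi_{kt}^{\,c_{kt}-1}}{\Gamma(c_{kt})}.$$
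Line 4 samples $\tilde\pi(\psi\mid z)$, and line 8 samples $\tilde\pi(z_i\mid z^{\neg i},\psi)$. No processor reads a count that another changes, so parallel and serial execution have the same law. Hence $\tilde\pi$ is preserved at every step. A sweep can reach any $z$, which gives convergence.

In equilibrium, $\mathbb E\,\mathrm{KL}(\hat p_i\|p_i)$ is therefore the conditional mutual information $I(z_i;\psi\mid z^{\neg i})$. This is at most $\mathbb E\log[\tilde\pi(\psi\mid z)/\omega(\psi\mid z^{\neg i})]$ for any conditional density $\omega$. Take $\omega$ to be the product of Dirichlet densities with token $i$ removed.

If token $i$ has its word in $W_k$ and $z_i=t$, the ratio equals $\psi_{kt}c_t^{\neg i}/c_{kt}^{\neg i}$. Given $z$, its logarithm has mean $\varphi(c_{kt}^{\neg i})-\varphi(c_t^{\neg i})$, where $\varphi(x)=\Gamma'(x+1)/\Gamma(x+1)-\log x$. The standard digamma bounds give $0<\varphi(x)<1/(2x)$.

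Since $|W_k|\beta\ge1$, the count $c_{kt}^{\neg i}$ is at least the number of tokens with word in $W_k$ and topic $t$. Each pair $(k,t)$ thus contributes at most $1/2$ to the sum over $i$, and $\mathcal E\le PT/2$. □

For example, for the Enron data of [5], with $N\approx6.4\times10^6$, $T=200$, $\beta=0.01$ and four equal vocabulary blocks, the bound is $0.0056$.

## 4 Lower Bounds on the Sampling Error

Call a partitioned corpus *sparse* if every word of $W$ occurs, every block has between $N/(2P^2)$ and $2N/P^2$ tokens, and no two tokens in a block share a document or word. Document lengths and word frequencies are then at most $P$. It follows that every $c_t$ is of order $N$, and every Gibbs probability is bounded away from zero.

In this section we fix $T,P,\alpha,\beta$ and study one round on a sequence of sparse corpora with $N\to\infty$. Implied constants may depend on the fixed parameters, but not on the state or the sampler.

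### 4.1 A Product Approximation

Number the tokens of the round in serial order. Let $x^0$ and $x$ be their old and new assignments, and let $y$ be the assignments of all other tokens. By sparsity, $a_d^{\neg i}b_w^{\neg i}$ depends only on $y$.

Let $v$ be the smoothed topic totals of $y$. For each $y$, use Brouwer's theorem to fix a solution of
$$\bar c=v+\sum_i q_i,\qquad q_i\propto a_d^{\neg i}b_w^{\neg i}/\bar c,$$
where each $q_i$ is a probability vector. Put $\nu=\prod_i q_i$ and
$$\zeta_i=(e_{x_i}-q_i)/\sqrt{\bar c},\qquad V_i=\mathrm{Cov}_\nu(\zeta_i),$$
with $e_t$ the $t$th unit vector. The $\zeta_i$ have norm $O(N^{-1/2})$ and lie in the $(T-1)$-dimensional space orthogonal to $\sqrt{\bar c}$. Inverses and determinants are taken on this space.

For a unit vector $f$ in this space, $f^\top V_if=\min_m\sum_t q_{it}(f_t-m\sqrt{\bar c_t})^2/\bar c_t$. Hence
$$\min_t(q_{it}/\bar c_t)\,I\preceq V_i\preceq\max_t(q_{it}/\bar c_t)\,I. \tag{3}$$

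Let $X_j$ and $A_j$ be the sums of $\zeta_i$ and $V_i$ over processor $j$. Set
$$X=\sum_jX_j,\qquad A=\sum_jA_j,\qquad Z_j=A_j^{-1/2}X_j.$$
Under $\nu$ the $Z_j$ are independent. By (3) and Lindeberg's theorem they are asymptotically standard Gaussian, uniformly in $y$.

**Theorem 2:** Uniformly in $x$ and $y$,
$$\pi(x\mid y)/\nu(x)=\det(I+A)^{1/2}e^{-|X|^2/2}+o(1). \tag{4}$$
Consider sums of the $\zeta_i$ over a fixed number of disjoint sets, with covariances $B_1,B_2,\dots$ under $\nu$. Under $\pi(\cdot\mid y)$ they are asymptotically centered and jointly Gaussian, in distribution and in all moments, with covariance blocks
$$\mathbf 1_{j=k}B_j-B_j(I+A)^{-1}B_k. \tag{5}$$

*Proof:* By (2), the ratio is proportional to $\prod_t\bar c_t^{\,c_t-\bar c_t}\Gamma(\bar c_t)/\Gamma(c_t)$, where $c=\bar c+\sqrt{\bar c}\,X$. By Stirling's formula, the logarithm of this product is
$$-\sum_t\Big[c_t\log\frac{c_t}{\bar c_t}-c_t+\bar c_t\Big]+\frac12\sum_t\log\frac{c_t}{\bar c_t}+O(1/N).$$
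This equals $-|X|^2/2+o(1)$ for bounded $X$. It is at most $O(1)-\Omega(|X|^2)$ everywhere, because $c_t/\bar c_t$ is bounded above and below. The product is therefore $e^{-|X|^2/2}+o(1)$ uniformly, and the central limit theorem supplies the normalizing constant.

Weighting a Gaussian by $e^{-|X|^2/2}$ amounts to conditioning on $X+X'=0$ for an independent standard Gaussian $X'$. This gives (5). Moments converge by Hoeffding's inequality under $\nu$ and the boundedness of (4). □

Two quantities govern our bounds:
$$K(y)=\frac12\sum_{j\ne k}\mathrm{tr}\big[A_j^{1/2}(I+A)^{-1}A_k^{1/2}\big],\qquad G(y)=\mathrm{tr}\,A^2.$$
Both are bounded. The first measures the negative correlation between blocks, since (5) shows that
$$Q=\sum_{j\ne k}\langle Z_j,Z_k\rangle\quad\text{satisfies}\quad \mathbb E_\pi[Q\mid y]=-2K(y)+o(1). \tag{6}$$

For the rest of this section, $K,G>0$ are constants such that $K(y)\ge K-o(1)$ and $G(y)\le G+o(1)$ with posterior probability $1-o(1)$. In the examples of Section 5, $K/G$ is of order at least $P^2$ for large $P$.

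### 4.2 Comparison with the Sequential Sampler

Let $\mu$ be the law of $x$ given $\mathcal F$. It is a product over processors. Let $S$ be the law of $x$ under sequential Gibbs sampling from the same state $(y,x^0)$. The chain rule gives $\mathcal E=\mathbb E\,\mathrm{KL}(\mu\|S)$. The next result allows us to replace $S$ by $\nu$.

**Theorem 3:** Fix $\eta\in(0,1)$ and $M>0$. After adding an independent coin to $\mathcal F$, there is an event $\Omega\in\mathcal F$ of probability at least $1-\delta_0-o(1)$ with the following property. For every function $h(x)$ determined by $\mathcal F$ with $|h|\le M$,
$$\mathcal E\ge(1-\eta)\,\mathbb E\Big[\mathbf 1_\Omega\big(\mathbb E_\mu h-\log\mathbb E_\nu e^h\big)\Big]-\frac{3G}{4\eta}-o(1). \tag{7}$$

*Proof:* Define $\zeta_l^0$ from $x^0$ in the same way as $\zeta_l$ from $x$. Put
$$U_i=\sum_{l>i}\zeta_l^0,\qquad R_i=\sum_{l<i}\zeta_l+U_i.$$
At step $i$ the sequential totals are $c^{\neg i}=\bar c+\sqrt{\bar c}\,R_i-q_i$. Therefore
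$$g_i:=\sqrt{\bar c}\,\log(c^{\neg i}/\bar c)=R_i+r_i,\qquad |r_i|=O\big((1+|R_i|^2)/\sqrt N\big).$$
By Jensen's inequality,
$$\frac{p_i(x_i)}{q_i(x_i)}=\frac{e^{-\langle\zeta_i,g_i\rangle}}{\mathbb E_{q_i}e^{-\langle\zeta_i,g_i\rangle}}\le e^{-\langle\zeta_i,g_i\rangle}. \tag{8}$$
Multiplying over $i$ gives $\log(S/\nu)\le\Phi+\mathcal R$, where
$$\Phi=\frac{\mathrm{tr}A-|X|^2}{2}-\sum_i\langle\zeta_i,U_i\rangle,\qquad
\mathcal R=\sum_i\Big(\frac{|\zeta_i|^2-\mathrm{tr}V_i}{2}-\langle\zeta_i,r_i\rangle\Big).$$

*The remainder.* Run the sequential sampler from $\pi$. Every intermediate state has law $\pi$, so Theorem 2 gives $\mathbb E|R_i|^4=O(1)$.

The $i$th term of $\mathcal R$ is $O((1+|R_i|^2)/N)$, and it would have mean zero if $x_i$ were drawn from $q_i$. Since $\|p_i-q_i\|_1=O((1+|R_i|)/\sqrt N)$, its conditional mean is $O((1+|R_i|^3)N^{-3/2})$. Subtracting these conditional means leaves a martingale of variance $O(1/N)$. Thus $\mathbb E|\mathcal R|=O(N^{-1/2})$.

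Call $(y,x^0)$ *typical* if
$$S(\mathcal R>N^{-1/4})\le N^{-1/8}\qquad\text{and}\qquad\max_i|U_i|\le N^{1/8}.$$
Typical states have posterior probability $1-o(1)$. This follows from Markov's inequality for the first condition, and from Kolmogorov's inequality and (4) for the second. For typical states, the boundedness of $h$ and Hölder's inequality give
$$\log\mathbb E_Se^{(1-\eta)h}\le\log\mathbb E_\nu e^{(1-\eta)h+\Phi}+o(1)\le(1-\eta)\log\mathbb E_\nu e^h+\eta\log\mathbb E_\nu e^{\Phi/\eta}+o(1). \tag{9}$$

*The main term.* Put $\sigma^2=\sum_iU_i^\top V_iU_i$, and tilt $\nu$ by $\exp(-\sum_i\langle\zeta_i,U_i\rangle/\eta)$. Each summand is $O(N^{-3/8})$, so the logarithm of the normalizer is $\sigma^2/(2\eta^2)+O(N^{-1/8})$.

The tilted measure is still a product, and under it $X-\mathbb EX$ is asymptotically $\mathcal N(0,A)$. The translates of $e^{-|X|^2/(2\eta)}$ are uniformly bounded and Lipschitz, and each has Gaussian mean at most $\det(I+A/\eta)^{-1/2}$. Using $\log(1+s)\ge s-s^2/2$ for $s\ge0$, we obtain
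$$\eta\log\mathbb E_\nu e^{\Phi/\eta}\le\frac{\mathrm{tr}A}{2}-\frac\eta2\log\det(I+A/\eta)+\frac{\sigma^2}{2\eta}+o(1)\le\frac{G(y)+2\sigma^2}{4\eta}+o(1). \tag{10}$$
By (5), $\mathbb E_\pi[U_iU_i^\top\mid y]\preceq A+o(1)I$. Hence $\mathbb E_\pi[G(y)+2\sigma^2]\le3G+o(1)$.

*Averaging.* Let $\pi_0$ be the law of the initial state. Use the coin to define $\Omega$ so that the probability of starting at $z$ and being in $\Omega$ is $\min\{\pi_0(z),\pi(z)\}$ for typical $z$, and zero otherwise. Then $\Pr(\Omega)\ge1-\delta_0-o(1)$ and $\mathbb E[\mathbf 1_\Omega(G(y)+2\sigma^2)]\le3G+o(1)$.

On $\Omega$, combine (9) and (10) with the variational inequality
$$\mathrm{KL}(\mu\|S)\ge(1-\eta)\mathbb E_\mu h-\log\mathbb E_Se^{(1-\eta)h}.$$
Off $\Omega$, use $\mathrm{KL}\ge0$. Taking expectations proves (7). □

The same expansion shows that a step error of order $G$ is always available.

**Theorem 4:** Started from $\pi$, the block sampler with $\hat p_i=q_i$ has $\mathcal E\le G/2+o(1)$.

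*Proof:* The identity in (8) gives
$$\mathrm{KL}(q_i\|p_i)=\tfrac12R_i^\top V_iR_i+O\big((1+|R_i|^3)N^{-3/2}\big).$$
Given $y$, the new $\zeta_l$ are independent, centered, and independent of $U_i$. By Theorem 2, $R_i$ has bounded moments and $\mathbb E[R_iR_i^\top\mid y]\preceq A+o(1)I$. Sum over $i$. □

### 4.3 Step Error versus Joint Error

A sampler with vanishing joint error must instead pay about $K$, when $G\ll K$.

**Theorem 5:** Every block sampler with $\delta_0,\delta_1\to0$ satisfies
$$\mathcal E\ge K-\sqrt{3KG}-o(1).$$

*Proof:* We may assume $3G<K$. Let $F_j$ be the projection of $Z_j$ onto the ball of radius $M$, and let $m_j=\mathbb E_\mu F_j$. Take the bounded function $h=\sum_j\langle m_j,F_j\rangle$.

For a Gaussian $Z_j$, symmetry gives
$$\mathbb Ee^{\langle m,F_j\rangle}=\mathbb E\cosh\langle m,F_j\rangle\le\mathbb E\cosh\langle m,Z_j\rangle=e^{|m|^2/2}.$$
The resulting bound holds under $\nu$ up to $o(1)$, uniformly for $|m|\le M$. Hence
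$$\mathbb E_\mu h-\log\mathbb E_\nu e^h\ \ge\ \frac12\sum_j|m_j|^2-o(1)\ \ge\ -\frac12\sum_{j\ne k}\langle m_j,m_k\rangle-o(1),$$
where the second step uses $|\sum_jm_j|^2\ge0$.

Because $\mu$ is a product, the last sum equals $\mathbb E_\mu Q_M$, where $Q_M=\sum_{j\ne k}\langle F_j,F_k\rangle$. This is a bounded function of the final state, so $\delta_0,\delta_1\to0$ implies $\mathbb E[\mathbf 1_\Omega Q_M]=\mathbb E_\pi Q_M+o(1)$.

Apply (7), and let $N\to\infty$ and then $M\to\infty$. Since the $Z_j$ have bounded fourth moments under $\pi$, (6) gives $\liminf\mathcal E\ge(1-\eta)K-3G/(4\eta)$. Take $\eta=\sqrt{3G/(4K)}$. □

To allow large joint errors, we need a set that is likely under the posterior but costly for independent processors to reach. We use the following case of the Gaussian Brascamp–Lieb inequality [16, Theorem 1(i)]. Suppose $Z_1,\dots,Z_P$ are jointly Gaussian, each is standard, and their joint covariance is at most $rI$. Then for nonnegative measurable $\phi_j$,
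$$\mathbb E\prod_j\phi_j(Z_j)\le\prod_j\big(\mathbb E\,\phi_j(Z_j)^r\big)^{1/r}. \tag{11}$$

**Theorem 6:** Let $\xi=(P^2T/K^2)^{1/3}$. Every block sampler, with any initial law, satisfies
$$\delta_0+\delta_1+\mathcal E/K\ \ge\ 1-\sqrt{3G/K}-7\xi-o(1).$$

*Proof:* We may assume $3G<K$ and $7\xi<1$. By (5), the limiting posterior covariance of $(Z_j)$ given $y$ is at most $I$. Since $Q\ge-\sum_j|Z_j|^2$, (6) gives $2K\le PT$. Put $u=2\xi K$ and $\theta=u/(PT)\le1$, and define
$$Q_\theta=Q+\theta\Big|\sum_jZ_j\Big|^2,\qquad\mathcal B=\{Q_\theta\le-2K+2u\}.$$

*The set $\mathcal B$ is likely under $\pi$.* For all $y$ outside a set of vanishing posterior probability, the conditional mean of $Q_\theta$ is at most $-2K+u+o(1)$. Its limiting variance is at most twice the squared Frobenius norm of the quadratic form, which is
$$2(T-1)\big[((1+\theta)P-1)^2+P-1\big]\le8P^2T.$$
Chebyshev's inequality gives
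$$\pi(\mathcal B)\ge1-2\xi-o(1). \tag{12}$$

*Product measures must pay to reach $\mathcal B$.* Let $\gamma$ be the standard Gaussian law of $(Z_j)$, and put
$$\kappa=\frac{\theta}{P-1+P\theta}\ge\frac{\theta}{2P}.$$
Let $\gamma'$ be the probability measure proportional to $e^{-\kappa Q_\theta/2}\gamma$. In each coordinate its precision matrix is $(1-\kappa)I+\kappa(1+\theta)\mathbf 1\mathbf 1^\top$, whose inverse is $(I-\kappa\mathbf 1\mathbf 1^\top)/(1-\kappa)$.

This covariance has unit diagonal, so its determinant is at most one and $d\gamma'/d\gamma\ge e^{-\kappa Q_\theta/2}$. It is also at most $rI$ for $r=1/(1-\kappa)$. By (11),
$$\int_{\mathcal B}\prod_j\phi_j\,d\gamma\le e^{-\kappa(K-u)}\prod_j\|\phi_j\|_{L^r(\gamma)}. \tag{13}$$

Write $\mu/\nu=f=\prod_jf_j$, where $f_j$ is the density for processor $j$. We claim that, uniformly in $y$ and $\mu$,
$$\mathbb E_\nu[\mathbf 1_{\mathcal B}f^{1-\kappa}]\le e^{-\kappa(K-u)}+o(1). \tag{14}$$
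To see this, let $\omega_j$ be the image of $f_j^{1-\kappa}\nu$ under $Z_j$. Hölder's inequality gives $\int\phi\,d\omega_j\le(\mathbb E_\nu\phi(Z_j)^{1/\kappa})^\kappa$ for $\phi\ge0$. Along any sequence with $N\to\infty$, the $\omega_j$ are therefore tight and have mass at most one. By duality, each weak limit has a density of $L^r(\gamma)$ norm at most one. Since $\mathcal B$ is closed, (13) and the portmanteau theorem prove (14).

Set $\ell=K-2u>0$. As $\kappa u\ge u^2/(2P^2T)=2/\xi$, (14) yields
$$\mu(\mathcal B\cap\{f\le e^\ell\})\le e^{\kappa\ell}\,\mathbb E_\nu[\mathbf 1_{\mathcal B}f^{1-\kappa}]\le e^{-\kappa u}+o(1)\le\xi/4+o(1).$$
Together with (12), this gives
$$\Pr(\Omega\cap\{f>e^\ell\})\ge1-\delta_0-\delta_1-\tfrac94\xi-o(1).$$

Finally, apply (7) with $h=\ell\,\mathbf 1\{f>e^\ell\}$. Markov's inequality gives $\mathbb E_\nu e^h\le2$. Since $\ell/K=1-4\xi$,
$$\frac{\mathcal E}{K}\ge1-\delta_0-\delta_1-\frac{25}{4}\xi-\frac{\log2}{K}-\eta-\frac{3G}{4\eta K}-o(1).$$
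Use $1/K=\xi^{3/2}/(P\sqrt T)\le\xi/2$ and take $\eta=\sqrt{3G/(4K)}$. □

## 5 Scaling Behavior

We now evaluate $K$ and $G$. As before, $o(1)$ refers to $N\to\infty$ with the other parameters fixed.

**Dependence on the number of processors.** Adding processors reduces the step error available to an approximate sampler. For exact samplers it has the opposite effect, whatever the pattern of words in the documents.

**Theorem 7:** Consider sparse corpora whose document lengths and word frequencies are at most $L$. There are $P_0,C>0$, depending only on $T,L,\alpha,\beta$, such that the following hold for $P\ge P_0$ and all large $N$, in a round started from $\pi$.

1. Some block sampler has $\epsilon\le C/\sqrt{NP}$.
2. Every exact block sampler has $\epsilon\ge C^{-1}\sqrt{P/N}$. The same bound holds for the root mean square of $\frac12\|\hat p_i-p_i\|_1$.

*Proof:* All totals lie in $[\beta N/L,(1+\beta)N]$, so the entries of $p_i$ and $q_i$ are bounded below independently of $P$. By (3), the eigenvalues of $NV_i$ lie in an interval $[\lambda_1,\lambda_2]\subset(0,\infty)$ independent of $P$. Thus
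$$B:=\sum_jA_j^{1/2}\succeq\sqrt{\lambda_1/2}\,I,\qquad A\preceq(2\lambda_2/P)I.$$
Since $2K(y)=\mathrm{tr}[(I+A)^{-1}(B^2-A)]$, for large $P$ we may take $K=\lambda_1/16$ and $G=4T\lambda_2^2/P^2$. Apply Theorems 4 and 5, noting that a round has between $N/(2P)$ and $2N/P$ steps. The last claim follows from $\mathrm{KL}(\hat p\|p)\le\|\hat p-p\|_1^2/\min_tp_t$. □

**The sharp trade-off.** The *singleton corpus* has $N$ one-token documents, $N$ distinct words, and blocks of equal size. Its tokens interact only through the topic totals, the one interaction that word blocks leave outdated. Define
$$\epsilon_*^2=\frac{(P-1)(T-1)}{4N(1+T\beta+1/P)}.$$

**Theorem 8:** On the singleton corpus, a round with $\delta_0,\delta_1\to0$ has $\epsilon^2\ge(1-5/P-o(1))\,\epsilon_*^2$. Moreover, every round of every block sampler satisfies
$$\delta_0+\delta_1+\frac{\epsilon^2}{\epsilon_*^2}\ \ge\ 1-\frac5P-37\Big(\frac{(1+T\beta)^2P^2}{T}\Big)^{1/3}-o(1). \tag{15}$$
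Conversely, for each $\rho\in[0,1]$ there is a block sampler for which a round started from $\pi$ has $\delta_1\le1-\rho$ and $4N\epsilon^2/(PT)\le\rho+P^{-2}+o(1)$.

*Proof:* The calculation leading to (4), applied to all $N$ tokens, shows that $\pi$ has bounded density with respect to the uniform distribution. Hence $|v_s-v_t|=o(N)$ for all $s,t$, with probability $1-o(1)$.

The equation for $\bar c$ reads $\bar c_t-\lambda/\bar c_t=v_t$, with a common $\lambda>0$. It follows that $|\bar c_s-\bar c_t|\le|v_s-v_t|$, and so $\bar c_t\sim N(1+T\beta)/T$. Therefore $A_j=(\tau/P)I+o(1)$, where $\tau=1/(P(1+T\beta))$. We may take
$$K=\frac{(T-1)(P-1)\tau}{2(1+\tau)},\qquad G=(T-1)\tau^2. \tag{16}$$
Then $\mathcal E/K=\epsilon^2/\epsilon_*^2$, $3G/K\le18/P^2$, and $K\ge T/(12(1+T\beta))$. Theorems 5 and 6 give the two lower bounds.

For the converse, run a round of Algorithm 1 with probability $\rho$, and otherwise use the sampler of Theorem 4. The first choice outputs $\pi$, so $\delta_1\le1-\rho$. By Theorem 1 and the symmetry among tokens, it costs at most $T/2$. Thus $\mathcal E\le\rho T/2+G/2+o(1)$. □

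Letting $P,T\to\infty$ and $T\beta\to0$ shows that no exact block sampler can improve the constant $\frac12$ in Theorem 1. If also $T/P^2\to\infty$, we obtain (1), with asymptotic equality for every $\rho$.

Now suppose that $1\ll P^2\ll T$ and $T\beta=O(1)$, and that a sampler's step error on this corpus has the order $\sqrt{T/(NP)}$ estimated in [5]. Then $\epsilon/\epsilon_*=O(1/P)$. By (15), a single round turns a perfect posterior sample into one whose law is at distance nearly $1$ from $\pi$. Running longer cannot repair this, since the distances before and after any such round sum to nearly $1$ or more.

**The smallest possible step error.** Finally, the rate estimated in [5] cannot be improved even if we ignore the joint distribution.

**Theorem 9:** On the singleton corpus, for every $P\ge2$, a round of any block sampler started from $\pi$ has $\mathcal E\ge G/500-o(1)$, with $G$ as in (16). By Theorem 4, the smallest achievable $\epsilon$ is therefore, for large $N$, within absolute constant factors of
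$$\frac1{1+T\beta}\sqrt{\frac T{NP}}.$$

*Proof:* We may assume that $\mathcal E$ stays bounded. Events of vanishing probability under the sequential sampler then have vanishing probability under the block sampler. Using the fourth-moment bound from the proof of Theorem 3 and a union bound, $\max_i|R_i|\le N^{1/3}$ with probability $1-o(1)$.

Call the first $\lfloor P/2\rfloor$ processors *early* and the others *late*. Rerun the early processors independently given $\mathcal F$, keeping the late draws. The resulting execution has the same law as the original. For a late token, $\hat p_i$ is unchanged while $p_i$ becomes some $p_i'$, and
$$\mathrm{KL}(\hat p_i\|p_i)+\mathrm{KL}(\hat p_i\|p_i')\ge-2\log\sum_t\sqrt{p_{it}p_{it}'}\ge\big|\sqrt{p_i}-\sqrt{p_i'}\big|^2.$$
If both executions satisfy $\max_i|R_i|\le N^{1/3}$, a Taylor expansion shows that the right side is $(\frac14+o(1))\Delta^\top V_i\Delta$. Here $\Delta$ is the difference between the two early sums of the $\zeta_l$.

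Let $Y,Y'$ be those sums, standardized under $\nu$, and put $J=\mathbb E\min(|Y-Y'|^2,M)$ for a constant $M$. Summing over the late tokens gives
$$\mathcal E\ge\frac{\lfloor P/2\rfloor\lceil P/2\rceil\tau^2}{8P^2}\,J-o(1)\ge\frac{\tau^2J}{36}-o(1). \tag{17}$$

Next add $Y'$ to $\mathcal F$, and apply (7) with $\eta=\frac12$ and $h=-5\min(|Y-Y'|^2,M)$. By the central limit theorem,
$$\mathbb E_\nu e^h\le11^{-(T-1)/2}+e^{-5M}+o(1),$$
uniformly in $Y'$. For large $M$, since $\frac12\log11>1.19$ and $\tau\le\frac12$,
$$2\mathcal E+5J\ge1.19(T-1)-3G-o(1)\ge0.44(T-1)-o(1).$$
Eliminating $J$ with (17) gives $180.5\,\mathcal E\ge0.44\,G-o(1)$. □

## 6 Conclusion

We have determined how small the step error of a word-block sampler can be, with and without the requirement that it sample the posterior. On our example, the rate estimated by Ihler and Newman is optimal. Exactness is available on every corpus with the same schedule, but in the worst case it multiplies the step error by a factor of order $P$. A per-step bound can therefore rank every exact sampler below one whose output is nearly disjoint from the posterior.

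Our lower bounds are asymptotic in $N$ and are proved only for sparse corpora. With long documents or frequent words, the old assignments may supply some of the needed correlation, and exactness could be cheaper. The sharp dependence on $T$ is established for relative entropy; for the probability of an incorrect draw we obtain only the dependence on $P$ and $N$, in root mean square. We also have not compared the mixing rate of Algorithm 1 with that of the sequential sampler.

## References

[1] D. Blei, A. Ng, and M. Jordan, "Latent Dirichlet allocation," *JMLR*, vol. 3, 2003.

[2] T. Griffiths and M. Steyvers, "Finding scientific topics," *Proc. Natl. Acad. Sci.*, vol. 101, suppl. 1, 2004.

[3] D. Newman, A. Asuncion, P. Smyth, and M. Welling, "Distributed algorithms for topic models," *JMLR*, vol. 10, 2009.

[4] F. Yan, N. Xu, and Y. Qi, "Parallel inference for latent Dirichlet allocation on graphics processing units," in *Proc. NIPS*, 2009.

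[5] A. Ihler and D. Newman, "Understanding errors in approximate distributed latent Dirichlet allocation," *IEEE Trans. Knowl. Data Eng.*, vol. 24, 2012.

[6] M. Magnusson, L. Jonsson, M. Villani, and D. Broman, "Sparse partially collapsed MCMC for parallel inference in topic models," *J. Comput. Graph. Stat.*, vol. 27, 2018.

[7] S. Williamson, A. Dubey, and E. Xing, "Parallel Markov chain Monte Carlo for nonparametric mixture models," in *Proc. ICML*, 2013.

[8] M. Johnson, J. Saunderson, and A. Willsky, "Analyzing Hogwild parallel Gaussian Gibbs sampling," in *Proc. NIPS*, 2013.

[9] C. De Sa, K. Olukotun, and C. Ré, "Ensuring rapid mixing and low bias for asynchronous Gibbs sampling," in *Proc. ICML*, 2016.

[10] C. Daskalakis, N. Dikkala, and S. Jayanti, "HOGWILD!-Gibbs can be PanAccurate," in *Proc. NeurIPS*, 2018.

[11] N. Lin, A. Smith, and Y. Q. Zhao, "Second-order perturbation bounds for Gibbs samplers under strong spatial mixing," arXiv:2609.13495, 2026.

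[12] A. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[13] J. Liu, T. Courtade, P. Cuff, and S. Verdú, "Information-theoretic perspectives on Brascamp–Lieb inequality and its reverse," arXiv:1702.06260, 2017.

[14] L. Yu and V. Y. F. Tan, "Wyner's common information under Rényi divergence measures," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[15] J. Liu, T. Courtade, P. Cuff, and S. Verdú, "Smoothing Brascamp–Lieb inequalities and strong converses for common randomness generation," arXiv:1602.02216, 2016.

[16] W.-K. Chen, N. Dafnis, and G. Paouris, "Improved Hölder and reverse Hölder inequalities for Gaussian random vectors," *Adv. Math.*, vol. 280, 2015.
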